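# The Capacity of Layered Deterministic Networks with One Disturbing Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study layered linear deterministic networks with one source, one destination, and one disturbing node that interferes at the first layer of relays. Tabatabaei Yazdi and Aref found optimal linear schemes for the diamond network, assuming that both relays hear the disturbance with the same gain. We examine how far this result extends. When all first-layer relays hear the disturbance with the same gain $m$, we find the linear capacity of every layered network. If $m=1$, or if the gains from the source take at most two values, no nonlinear scheme does better. Without equal gains this fails. For every $m$ we construct networks with three relay layers and disturbing gains in $\{0,m\}$ in which nonlinear relays remove the disturbance at no cost, while all linear schemes lose almost $m/2$ bits. The gap between capacity and linear capacity never exceeds half of the largest disturbing gain, so this is optimal. Even with disturbing gains in $\{0,1\}$, it is undecidable whether the disturbance lowers the capacity, and whether linear schemes are optimal.

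## I. Introduction

Avestimehr, Diggavi and Tse [2] showed that the unicast capacity of a linear deterministic network equals its minimum cut and is achieved by linear relays. With several flows, relays may also have to cancel interference over the air [3]. Tabatabaei Yazdi and Aref [1] isolated this effect by adding to the diamond network a disturbing node, whose signal no receiver wants. They assumed, to simplify the analysis, that it reaches both relays with the same gain. They then found the best single-letter linear scheme in each of six parameter ranges.

Linear codes are known to be insufficient when there are several messages [4], even by large factors [5], and such networks can encode entropy functions [6]. With one message, an adversary who chooses which links to corrupt also defeats linear codes [9]. Such a problem is as hard as multiple unicast [7], although that reduction concerns feasibility of a rate and does not transfer capacities [8]. Recently, Wydaeghe [10] constructed Gaussian relay networks with noncomputable capacity. The model of [1] is much more restricted than these. It has one message, shift matrices as channels, and a single random signal that enters additively at known places.

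In this paper we keep that model, with the disturbing node attached to the first relay layer, and allow any layered topology. For equal disturbing gains we give one formula for the linear capacity, which contains the six cases of [1]. We prove that it is the capacity when the disturbing gain is one or the source gains take at most two values.

Our main construction shows that the assumption of equal gains cannot be dropped. It turns any finite system of functional dependencies into a network whose capacity is an explicit function of the best rate of a code obeying those dependencies. It does the same for the linear capacity and linear codes. This gives the exact worst-case additive loss of linear relaying. Combined with theorems of Yashfe [11] and Chen [12], it also gives undecidability for a disturbance of one bit per channel use.

Section II describes the model. Section III treats equal gains. Section IV gives the construction and its consequences.

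## II. Problem Setting

### A. Deterministic model

Node $i$ transmits $x_i\in\mathbb F_2^q$ and node $j$ receives
$$y_j=\sum_i Q^{q-n_{ij}}x_i ,$$
where $Q$ is the down-shift matrix and $q$ is the largest gain. Thus a link of gain $n$ adds the top $n$ levels of the transmitter to the bottom $n$ levels of the receiver. A missing link has gain zero. Logarithms are binary, and $a^+=\max(a,0)$.

### B. Layered network with a disturbing node

Layer $0$ consists of the source $S$ and the disturbing node $M$. One or more relay layers follow, and then the destination $D$. Links go from each layer to the next. Let $\mathcal A$ be the first relay layer. Relay $i\in\mathcal A$ hears $S$ with gain $n_i$ and $M$ with gain $m_i$. We put $m=\max_i m_i\ge1$.

Node $M$ sends independent uniform bits. In a scheme of block length $T$, the source encodes a uniform message $W$, and each relay applies an arbitrary function to its received block. From now on, signals denote whole blocks. Such schemes include all causal schemes, and can be run causally by pipelining. The *capacity* $C$ is the supremum of rates achievable with vanishing error probability. By Fano's inequality, any bound on $I(W;y_D)/T$ that holds for all schemes bounds $C$. We write $C_0$ for the capacity when $M$ is silent.

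If all relay maps are $\mathbb F_2$-linear, then $y_D=G_Sx_S+G_Mx_M$. By [1, Theorem 1], the best rate is then
$$\frac1T\big(\operatorname{rank}[G_S\ \ G_M]-\operatorname{rank}G_M\big),\tag{1}$$
and a linear encoder attains it without error for every $x_M$. The *linear capacity* $C_{\rm lin}\le C$ is the supremum of (1) over all $T$ and all linear relay maps. All schemes constructed below are error-free for every $x_M$.

For $P\subseteq\mathcal A$, a *$P$-cut* is a set $B$ of nodes outside layer $0$ with $D\in B$ and $B\cap\mathcal A=P$. Its value $c(B)$ is the rank, for one channel use, of the map from the transmissions of the relays outside $B$ to the receptions of the nodes in $B$. Let $g(P)$ be the least value of a $P$-cut. Note that $g(\mathcal A)=0$.

All signals in a $P$-cut $B$ are determined by $y_P=(y_i)_{i\in P}$ and the $Tc(B)$ bits that cross it. Therefore every scheme satisfies
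$$I(W;y_D)\le I(W;y_P)+Tg(P).\tag{2}$$

We use the max-flow min-cut theorem of [2] in the following form. It holds for arbitrary link matrices.

**Lemma 1 ([2]).** *In a layered single-source network with minimum cut $c$ and linear relays, the transfer matrix from source to destination has rank at most $Tc$. If the relay matrices are independent and uniform, its rank is $Tc-o(T)$ with probability tending to one.*

## III. Capacity of the Network with Equal Gains

In this section $m_i=m$ for all $i\in\mathcal A$. For $1\le l\le q+1$, let $\mathcal P_l$ consist of the nonempty sets among
$$\{i:n_i<l\},\quad\{i:n_i=l\},\quad\dots,\quad\{i:n_i=l+m-1\}.\tag{3}$$

**Theorem 1.** *With equal disturbing gains, $C_{\rm lin}$ is the largest $R\le g(\emptyset)$ such that*
$$\sum_{P\in\mathcal P_l}(R-g(P))^+\le l-1\qquad(1\le l\le q+1).\tag{4}$$
*If every $\mathcal P_l$ has at most two members, then $C=C_{\rm lin}$, and this number is a multiple of $1/2$. This condition holds if $m=1$ or if the $n_i$ take at most two values.*

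Let $s_1,\dots,s_q\in\mathbb F_2^T$ be the levels of the source from the top, with $s_l=0$ for $l\le0$. Let $z_0,\dots,z_{m-1}$ be the received levels of the disturbance from the bottom. A relay with $n_i=k$ receives
$$s_1,\dots,s_{k-m}\quad\text{and}\quad s_{k-j}+z_j\quad(0\le j<m).\tag{5}$$

Suppose that the later relays are linear, and that $D$ applies a matrix $\Pi$ with $r$ rows. We write $\Pi y_D=\sum_{i\in\mathcal A}\mathbf H_ix_i$ and define the space of row vectors
$$\Lambda_P=\{\lambda\in\mathbb F_2^r:\lambda\mathbf H_i=0\text{ for all }i\notin P\}.$$
Its dimension is $r-\operatorname{rank}[\mathbf H_i]_{i\notin P}$. Lemma 1 applies to this rank, with $\mathcal A\setminus P$ as the source and $c=g(P)$.

### 1) Upper bound for linear schemes

Consider a linear scheme of rate $R=r/T$. Choose $\Pi$ with $\Pi G_M=0$ and $\operatorname{rank}\Pi G_S=r$. Lemma 1 gives $R\le g(\emptyset)$ and $\dim\Lambda_P\ge T(R-g(P))^+$.

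The spaces $\Lambda_P$, $P\in\mathcal P_l$, form a direct sum. Indeed, suppose that $\sum_P\lambda_P=0$. Since the sets $P$ are disjoint, each $\lambda_P$ annihilates every $\mathbf H_i$. It therefore annihilates $\Pi G_S$, and so is zero.

For $\lambda\in\Lambda_P$, the form $\lambda\Pi G_Sx_S=\lambda\Pi y_D$ is a linear function of $y_P$. If $s_1=\dots=s_{l-1}=0$, then by (5) some value of the disturbance makes $y_P=0$. Hence this form depends only on $s_1,\dots,s_{l-1}$. As $\lambda\mapsto\lambda\Pi G_S$ is injective, we get $\sum_{P\in\mathcal P_l}\dim\Lambda_P\le(l-1)T$. This proves (4).

### 2) A linear scheme that achieves the bound

Let $R\le g(\emptyset)$ satisfy (4), and put $r=\lfloor RT\rfloor$. Choose the later relay matrices and $\Pi$ at random. By Lemma 1 we can fix a choice with
$$\dim\Lambda_P\le T(R-g(P))^++o(T)\quad\text{for all }P.$$
Let $\Lambda^{(l)}$ be the sum of the spaces $\Lambda_P$ over the $m+1$ sets in (3). Then
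$$\dim\Lambda^{(l)}\le(l-1)T+o(T),\qquad\Lambda^{(q+1)}=\mathbb F_2^r.\tag{6}$$

Let $V_k$ be the sum of the ranges of the $\mathbf H_i$ with $n_i=k$. These relays all receive (5). Together they can therefore contribute to $\Pi y_D$ any signal
$$\sum_{1\le l\le k-m}\Gamma_{k,l}s_l+\sum_{j=0}^{m-1}\Phi_{k,j}(s_{k-j}+z_j)$$
whose coefficient matrices have their columns in $V_k$. Choose each $\Gamma_{k,l}$ uniformly. For each $j$, choose the tuple $(\Phi_{k,j})_k$ uniformly subject to $\sum_k\Phi_{k,j}=0$. Make all these choices independently. The disturbance cancels, and $\Pi y_D=\sum_lG_ls_l$ with
$$G_l=\sum_{k\ge l+m}\Gamma_{k,l}+\sum_{j=0}^{m-1}\Phi_{l+j,j}.$$

We claim that for $1\le l\le q$ and $\lambda\notin\Lambda^{(l)}$,
$$\Pr[\lambda G_1=\dots=\lambda G_q=0]\le2^{-lT}.\tag{7}$$
Call $k$ *active* if $\lambda$ is nonzero on $V_k$. Call it *free* if $\lambda$ is nonzero on $V_k\cap\sum_{k'\ne k}V_{k'}$. The vector $\lambda\Phi_{k,j}$ is uniform if $k$ is free, and is zero otherwise. There are three cases.

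- *Some $k\ge l+m$ is active.* The independent uniform terms $\lambda\Gamma_{k,1},\dots,\lambda\Gamma_{k,l}$ give (7).

- *Some $k\ge l$ is free.* Take the largest free $k$. For $0\le j<\min(m,k)$, the vector $\lambda G_{k-j}$ contains the uniform term $\lambda\Phi_{k,j}$, and its $\Phi$-terms with second index above $j$ vanish. So these vectors are successively uniform, given the $\Gamma$'s. For $l'\le k-m$, the vector $\lambda G_{l'}$ contains the uniform term $\lambda\Gamma_{k,l'}$, which occurs nowhere else. The probability is thus at most $2^{-kT}$.

- *Neither case holds.* Each $k$ with $l\le k<l+m$ is not free. Hence there is a $\lambda_k$ that agrees with $\lambda$ on $V_k$ and vanishes on every other $V_{k'}$. It lies in $\Lambda_{\{i:n_i=k\}}$. Moreover, $\lambda-\sum_k\lambda_k$ vanishes on $V_{k'}$ for all $k'\ge l$, so it lies in $\Lambda_{\{i:n_i<l\}}$. Then $\lambda\in\Lambda^{(l)}$, a contradiction.

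Assign to each $\lambda$ the least $l\ge0$ with $\lambda\in\Lambda^{(l+1)}$. By (6), at most $2^{lT+o(T)}$ vectors are assigned $l$. By (7), the expected number of vectors that annihilate all the $G_l$ is $2^{o(T)}$. Some choice therefore has $\operatorname{rank}[G_1\ \cdots\ G_q]\ge r-o(T)$, and $C_{\rm lin}\ge R$.

### 3) Upper bound for arbitrary schemes

Fix $l$ and put $X=(s_1,\dots,s_{l-1})$. For $P\in\mathcal P_l$, the signal $y_P$ is a function of $X$ and a variable $Z_P$ that is independent of $W$. For the first set in (3), $Z_P$ is the disturbance. For the others it is $(s_{k-j}+z_j)_j$.

Thus $I(W;y_P)\le(l-1)T$, and (2) gives $C\le l-1+g(P)$. It also gives $C\le g(\emptyset)$. When every $\mathcal P_l$ has at most two members, the only remaining constraints in (4) are those of the next lemma, which therefore completes the proof of Theorem 1.

**Lemma 2.** *For distinct $P_1,P_2\in\mathcal P_l$ we have $2C\le l-1+g(P_1)+g(P_2)$.*

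*Proof.* Let $B_\nu$ be a minimum $P_\nu$-cut and write $Z_\nu=Z_{P_\nu}$, for $\nu=1,2$. Put $B_0=B_1\cap B_2$. This is an $\emptyset$-cut.

For $\nu=0,1,2$ and $t\ge1$, let $\xi^t_\nu$ be the signals sent by the nodes of $B_\nu$ in layer $t$. Let $Y^t_\nu$ be the signals received by its nodes in layer $t+1$. Write $Y^t=Y^t_0$ and $Y=(Y^t)_t$. Then $Y$ contains $y_D$, and $H(Y)\le Tc(B_0)$.

Regard these signals as lists of linear forms in the bits sent by layer $t$. Write $\operatorname{rk}(U|V)$ for the dimension of the span of $U$ modulo the span of $V$. Then $Tc(B_\nu)=\sum_t\operatorname{rk}(Y^t_\nu|\xi^t_\nu)$.

For $\nu=1,2$, let $\Psi^t_\nu$ be a basis of $\operatorname{span}(Y^t,\xi^t_0)\cap\operatorname{span}(\xi^t_\nu)$. These two spaces meet exactly in $\operatorname{span}(\xi^t_0)$, and
$$\operatorname{rk}(\Psi^t_\nu|\xi^t_0)=\operatorname{rk}(Y^t|\xi^t_0)-\operatorname{rk}(Y^t|\xi^t_\nu).$$
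Consequently
$$\kappa_t:=\operatorname{rk}(Y^t|\Psi^t_1,\Psi^t_2)=\operatorname{rk}(Y^t|\xi^t_1)+\operatorname{rk}(Y^t|\xi^t_2)-\operatorname{rk}(Y^t|\xi^t_0).$$

The variable $X^t=(X,Y^1,\dots,Y^{t-1})$ determines $\xi^t_0$. So $\Psi^t_\nu$ is a function of $(X^t,Y^t)$, and
$$\begin{aligned}\sum_{\nu=1}^2H(Y^t|X^t,\Psi^t_\nu)&=2H(Y^t|X^t)-H(\Psi^t_1|X^t)-H(\Psi^t_2|X^t)\\&\le H(Y^t|X^t)+H(Y^t|X^t,\Psi^t_1,\Psi^t_2)\\&\le H(Y^t|X^t)+\kappa_t.\end{aligned}\tag{8}$$

For each $t$, choose $\operatorname{rk}(Y^t_\nu|Y^t,\xi^t_\nu)$ bits which, together with $Y^t$ and $\xi^t_\nu$, determine $Y^t_\nu$. Let $N_\nu$ be the list of all these bits. Its length is
$$|N_\nu|=Tg(P_\nu)-\sum_t\operatorname{rk}(Y^t|\xi^t_\nu).$$
By induction on $t$, the tuple $(X^t,Z_\nu,N_\nu)$ determines $\xi^t_\nu$, and hence $\Psi^t_\nu$. Therefore
$$H(Y|X,Z_\nu)\le|N_\nu|+\sum_tH(Y^t|X^t,\Psi^t_\nu).$$
Adding over $\nu$ and using (8), we obtain
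$$H(Y|X,Z_1)+H(Y|X,Z_2)\le H(Y|X)+T\big(g(P_1)+g(P_2)-c(B_0)\big).$$

Since $Z_\nu$ is independent of $W$, we have $I(Y;Z_\nu|X)\le I(Y;Z_\nu|W)\le H(Y|W)$. It follows that
$$H(Y|X)-2H(Y|W)\le T\big(g(P_1)+g(P_2)-c(B_0)\big).$$
Finally, add the inequalities $H(Y)\le Tc(B_0)$ and $H(Y)\le(l-1)T+H(Y|X)$. This gives $2I(W;Y)\le T(l-1+g(P_1)+g(P_2))$. ∎

*Remark 1.* In the diamond network of [1], relays $1$ and $2$ reach $D$ with gains $n_3$ and $n_4$. For $n_1\ne n_2$, Theorem 1 gives
$$C=\min\{\max(n_1,n_2),\ \max(n_3,n_4),\ (n_1-m)^++n_4,\ (n_2-m)^++n_3\}.$$
For $n_1=n_2$ it gives $C=\min\{(n_1-m)^+,\max(n_3,n_4)\}$. These are the rates found in [1], so those schemes are optimal among all codes.

With one more layer, single-letter linear schemes can fail. Take $n_1=2$, $n_2=3$ and $m=1$. Connect the two relays to separate second-layer relays with gains $1$ and $2$, and connect those to $D$ with gain $3$. Then $C=5/2$.

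## IV. Capacity of the Network with Unequal Gains

A *dependency system* $\Sigma$ on a finite nonempty set $E$ is a set of rules $A\to e$, where $A\subseteq E$ and $e\in E$. A *$\Sigma$-code* is a nonempty set $\mathcal C$ of words $(c_e)_{e\in E}$ in which $c_e$ is determined by $(c_a)_{a\in A}$ for each rule $A\to e$.

Let $\rho(\Sigma)$ be the supremum of $\log|\mathcal C|/\log s$ over all $\Sigma$-codes on alphabets of size $s\ge2$. Let $\rho_{\rm lin}(\Sigma)$ be the same supremum over $\Sigma$-codes that are subspaces of $(\mathbb F_2^k)^E$, with $s=2^k$. These parameters are versions of the guessing number of Riis [13] and the closure entropy of Gadouleau [14].

**Theorem 2.** *Given $\Sigma$ and positive integers $m$ and $L$, one can construct a network with three relay layers and all $m_i\in\{0,m\}$ such that*
$$C=C_0-\frac m2\Big(1-\frac{\rho(\Sigma)}L\Big)^+,\qquad C_{\rm lin}=C_0-\frac m2\Big(1-\frac{\rho_{\rm lin}(\Sigma)}L\Big)^+.$$

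The upper bound needs the following lemma, which allows the rules to be violated.

**Lemma 3.** *Let $\Theta$ and $(U_e)_{e\in E}$ be finite random variables. Then*
$$H(U_E|\Theta)\le\rho(\Sigma)\max_eH(U_e|\Theta)+\sum_{(A\to e)\in\Sigma}H(U_e|U_A,\Theta).$$
*If the $U_e$ are binary vectors and, given each value of $\Theta$, the tuple $U_E$ is uniform on a coset of one fixed subspace, then $\rho$ can be replaced by $\rho_{\rm lin}$.*

*Proof.* By continuity, assume that all probabilities are rational. Let $N$ be a multiple of their denominators. Fix a sequence $\theta^N$ whose empirical law is the law of $\Theta$. Let $\mathcal T$ be the set of sequences $u_E^N$ for which $(\theta^N,u_E^N)$ has exactly the joint law of $(\Theta,U_E)$.

The standard counts of conditional types give $|\mathcal T|\ge2^{NH(U_E|\Theta)-o(N)}$. They also show that $u_e^N$ takes at most $2^{NH(U_e|\Theta)}$ values on $\mathcal T$, and at most $2^{NH(U_e|U_A,\Theta)}$ values once $u_A^N$ is fixed.

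For each rule $A\to e$, label a word by the index of $u_e^N$ among the values that occur with its $u_A^N$. The words with the most common list of labels form a $\Sigma$-code. Its size is at most $2^{N\rho\max_eH(U_e|\Theta)}$. Letting $N\to\infty$ proves the inequality.

In the linear case, each entropy is a dimension or a difference of dimensions of projections of the fixed subspace. For each rule, choose $H(U_e|U_A,\Theta)$ linear forms on this subspace which, together with $u_A$, determine $u_e$. The common kernel of all these forms is a linear $\Sigma$-code. Its coordinates lie in spaces of dimension at most $\max_eH(U_e|\Theta)$. The inequality follows. ∎

### A. The network

Put
$$w=(|E|+1)m,\qquad v=Lw-m,\qquad K=m+w|\Sigma|+v|E|(L+1).$$
Let $Z$ and $X_0$ be the top $m$ levels sent by $M$ and by $S$. The first layer has three kinds of relays.

- For each $e\in E$, one relay hears only $M$, with gain $m$. It sends $U_e$.
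- One *mixed* relay hears both $S$ and $M$ with gain $m$, and so receives $X_0+Z$.
- The *clean* relays hear only $S$, with gain $K$. There is one for each of the signals $X_\sigma$, $X_{e,j}$ and $X'_{e,j}$, where $\sigma\in\Sigma$, $e\in E$ and $1\le j\le L$.

The table lists the second layer. Each relay is named by the signal it sends. Only the levels carried by its outgoing links count as part of that signal.

| Relay | Receives | Incoming gains | Outgoing gains |
|---|---|---|---|
| $F_0$ | the output of the mixed relay | $m$ | $m$ |
| $J_0$ | $\sum_{e\in E}U_e$ | $w$ | $m$ |
| $F_\sigma$, for $\sigma=(A\to e)$ | $X_\sigma+U_e$ | $w$ | $w$ |
| $J_\sigma$, for $\sigma=(A\to e)$ | $\sum_{a\in A}U_a$ | $w$ | $w$ |
| $F_{e,j}$ | $X_{e,j}+U_e$ | $w$ | $v$ |
| $J_{e,j}$ | $X'_{e,j}$ | $v$ | $v$ |

The third layer has one relay for each of the received signals
$$Y_0=F_0+J_0,\quad Y_\sigma=F_\sigma+J_\sigma,\quad Y_{e,j}=F_{e,j}+J_{e,j},\quad Y_e=\sum_{j=1}^LF_{e,j}.$$
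Their widths are $m,w,v,v$ respectively, and add up to $K$. Each of these relays reaches $D$ with gain $K$. By using disjoint levels they can deliver the whole tuple $Y$ of these signals.

The three parts have the following purposes. To cancel the disturbance in $Y_0$, the signals $U_e$ must describe $Z$. To cancel it in the $Y_\sigma$, they must obey the rules. To fill $Y_e$ with message bits, $U_e$ must carry at most $m/L$ bits per use.

### B. Upper bound

Take any scheme. Write $\rho=\rho(\Sigma)$ and $h(\cdot)=H(\cdot\,|W,Y)/T$, with the corresponding notation for further conditioning. Define
$$\Delta=K-\frac{I(W;Y)}T,\qquad\eta=\frac{H(Y|W)}T,\qquad\mu=\max_eh(U_e),\qquad p=(L\mu-m)^+.$$
Since $\Delta\ge0$, we may assume that $\rho\le L$. As $Y$ is a function of $(W,Z)$, we have $h(Z)=m-\eta$.

Let $e$ attain the maximum $\mu$. The signal $F_{e,j}=Y_{e,j}+J_{e,j}$ is a function of $(W,Y)$, and it is also a function of $X_{e,j}+U_e$. Hence
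$$wT\ge H(F_{e,j})+H(X_{e,j}+U_e|F_{e,j})\ge H(F_{e,j})+\mu T.$$
So $H(Y_e)\le L(w-\mu)T=(v+m-L\mu)T$. Also $H(Y_e)\le vT$, and therefore
$$H(Y_e)\le(v-p)T.\tag{9}$$
Thus $H(Y)\le(K-p)T$, which gives
$$\Delta\ge p+\eta.\tag{10}$$

Next, for a rule $\sigma=(A\to e)$, put $\delta_\sigma=h(U_e|U_A)$. The signal $F_\sigma=Y_\sigma+J_\sigma$ is a function of $(Y,U_A)$. Hence
$$wT\ge H(F_\sigma)+H(X_\sigma+U_e|F_\sigma)\ge H(F_\sigma)+\delta_\sigma T.$$
Since $J_\sigma$ is a function of $Z$, we get $H(Y_\sigma|Z)\le(w-\delta_\sigma)T$. The same argument gives $H(Y_0|Z)\le(m-\delta_0)T$, where $\delta_0=h(Z|U_E)$.

Put $\delta=\delta_0+\sum_\sigma\delta_\sigma$. We have $I(W;Y)\le H(Y|Z)$, so these bounds and (9) give
$$\Delta\ge p+\delta.\tag{11}$$

Finally, Lemma 3 with $\Theta=(W,Y)$ yields
$$m-\eta=h(Z)\le h(U_E)+\delta_0\le\rho\mu+\delta\le\frac\rho L(m+p)+\delta.$$
Adding (10) and (11), we conclude that
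$$2\Delta\ge2p+m-\frac\rho L(m+p)\ge m\Big(1-\frac\rho L\Big).$$

If the relays are linear, then given $(W,Y)$ the variable $Z$ is uniform on a coset of a fixed subspace. The same is then true of $U_E$. So the argument holds with $\rho_{\rm lin}$ in place of $\rho$.

### C. A scheme that achieves the bound

Products and nonempty subsets of $\Sigma$-codes are $\Sigma$-codes. We can therefore choose a multiple $k$ of $2m$, an even integer $a\le kL$, and a $\Sigma$-code in $(\mathbb F_2^k)^E$ with $2^a$ words, such that $a/k$ is arbitrarily close to $\min(\rho,L)$. Put $T=kL/m$ and $b=(mT-a)/2$.

Split $Z$ into parts $Z_1,Z_2,Z_3$ of lengths $a,b,b$. Let $(c_e)$ be the codeword indexed by $Z_1$. Among the $wT$ positions of a block of width $w$, reserve a slot of length $k$ for each $e\in E$ and a spare slot of length $b$, all disjoint.

The signal $U_e$ has $c_e$ in slot $e$. For one fixed $e$, it also has $Z_2$ in the spare slot. All its other positions are zero. The source sends $X_0=(W_1,W_2,0)$, where $W_1$ and $W_2$ are $a$ and $b$ message bits. It sends $(K-m)T$ further message bits on its lower levels, and the clean relays share these out.

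- The mixed relay forwards its input. Relay $F_0$ forwards it with the last $b$ positions set to zero. Relay $J_0$ recovers $Z_1$ and $Z_2$, and sends $(Z_1,Z_2,Z_2)$. Thus $Y_0=(W_1,W_2,Z_2)$, and $D$ learns $Z_2$.

- For $\sigma=(A\to e)$, the signal $X_\sigma$ carries $wT$ message bits, and $F_\sigma$ forwards its input. Relay $J_\sigma$ computes $c_e$ from the slots in $A$ and sends it in slot $e$. Only $Z_2$ can remain in $Y_\sigma$, and $D$ subtracts it.

- The signal $X_{e,j}$ carries $wT-k$ message bits outside slot $e$. Relay $F_{e,j}$ deletes that slot and writes the rest in the $j$th of $L$ disjoint parts of its block. This is possible because $L(wT-k)=vT$. From $Y_e$ and $Z_2$, the destination recovers every $F_{e,j}$ and these message bits.

- The signal $X'_{e,j}$ carries $vT$ message bits, which $J_{e,j}$ forwards. The destination recovers them by subtracting $F_{e,j}$ from $Y_{e,j}$.

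The rate is
$$K-\frac bT=K-\frac m2\Big(1-\frac a{kL}\Big).$$
If the $\Sigma$-code is linear, all these maps can be chosen linear.

When $M$ is silent, the same routing delivers $KT$ bits, with $U_e=J_0=J_\sigma=0$ and all of $X_0$ used for the message. Hence $C_0=K$, and Theorem 2 is proved. ∎

### D. The largest loss of linear schemes

**Theorem 3.** *Every network of Section II satisfies $C-C_{\rm lin}\le m/2$. For every $m\ge1$ and $\varepsilon>0$, there is a network with three relay layers and all $m_i\in\{0,m\}$ for which*
$$C=C_0\qquad\text{and}\qquad C_{\rm lin}\le C_0-\frac m2+\varepsilon.$$

For the example we use the non-Fano configuration, as in [4], and amplify its gap by a lexicographic product, as in [5].

**Lemma 4.** *For each $t\ge1$ there is a system $\Sigma_t$ with $\rho(\Sigma_t)\ge3^t$ and $\rho_{\rm lin}(\Sigma_t)\le(8/3)^t$.*

*Proof.* Let $E_1$ be the seven nonzero vectors of $\{0,1\}^3$, regarded as vectors over $\mathbb F_3$. Let $\Sigma_1$ contain $A\to e$ whenever $e$ lies in the span of $A$. The words $(\langle u,e\rangle)_{e\in E_1}$, for $u\in\mathbb F_3^3$, form a ternary $\Sigma_1$-code of dimension $3$.

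Now let $\mathcal C\subseteq(\mathbb F_2^k)^{E_1}$ be a linear $\Sigma_1$-code of dimension $3k-d$. Here $d\ge0$, since three coordinates determine a word. Let $\mathcal C_1$ be the subspace on which coordinates $010$ and $001$ vanish, and define $\mathcal C_2,\mathcal C_3$ symmetrically. Each has dimension at least $k-d$, and coordinate $111$ is injective on each.

Suppose that $3d<k$. Then the three images in $\mathbb F_2^k$ share a nonzero vector $f$. Choose $\gamma_i\in\mathcal C_i$ whose coordinate $111$ is $f$.

The word $\gamma_1+\gamma_2$ vanishes at $001$ and $111$, and hence at $110$. The word $\gamma_3$ also vanishes at $110$. So $\gamma_1+\gamma_2+\gamma_3$ vanishes at $110$, and by symmetry at $101$ and $011$. These three vectors span $\mathbb F_3^3$, so the sum is the zero word. But its coordinate $111$ is $f\ne0$. This contradiction shows that $d\ge k/3$, and so $\rho_{\rm lin}(\Sigma_1)\le8/3$.

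Define $\Sigma_{t+1}$ on $E_{t+1}=E_1\times E_t$, viewing words as arrays with rows indexed by $E_1$. Within each row, impose the rules of $\Sigma_t$. For each rule $A\to e$ of $\Sigma_1$, also require the rows in $A$ to determine every entry of row $e$.

The tensor product of the ternary codes for $\Sigma_1$ and $\Sigma_t$ obeys these rules and has dimension $3^{t+1}$. In a binary linear code with $k$-bit symbols, each row ranges over a space of dimension at most $(8/3)^tk$. The rows, taken as symbols, form a linear $\Sigma_1$-code. The total dimension is therefore at most $(8/3)^{t+1}k$. ∎

*Proof of Theorem 3.* Apply Theorem 2 to $\Sigma_t$ with $L=3^t$. Then $C=C_0$ and
$$C_{\rm lin}\le C_0-\frac m2\big(1-(8/9)^t\big).$$
A large $t$ gives the example.

Now take any network. For $P\subseteq\mathcal A$, let $n_P$ and $m_P$ be the largest $n_i$ and $m_i$ in $P$, both zero if $P$ is empty. Let $r_P\le n_P+m_P$ be the rank of the map $(x_S,x_M)\mapsto y_P$ for one channel use. Since $H(y_P|W)=Tm_P$, inequality (2) gives
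$$C\le r_P-m_P+g(P)\le n_P+g(P).\tag{12}$$

Group the channel uses in pairs. In the second use of each pair, let each relay $i\in\mathcal A$ discard its bottom $m_i$ levels. Regard $S$ and $M$ together as one source. Per pair of uses, a cut whose destination side meets $\mathcal A$ in $P$ has value at least
$$r_P+(n_P-m_P)+2g(P).$$
By (12), this is at least $2C$.

Lemma 1 now gives linear relays over $T$ pairs with $\operatorname{rank}[G_S\ G_M]\ge2CT-o(T)$. Only the first use of each pair admits any disturbance, so $\operatorname{rank}G_M\le mT$. By (1), $C_{\rm lin}\ge C-m/2$. ∎

### E. Undecidability

**Theorem 4.** *Fix $m\ge1$. For networks with three relay layers and all $m_i\in\{0,m\}$, no algorithm decides whether $C=C_0$, and no algorithm decides whether $C=C_{\rm lin}$.*

*Proof.* A finite matroid is *almost entropic* if its rank function is a limit of positive multiples of entropy functions. Yashfe [11] proved that this property is undecidable.

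Given a matroid of rank $L\ge1$ on $E$, let $\Sigma$ contain $A\to e$ whenever $e$ is in the closure of $A$. A basis determines every coordinate, so $\rho(\Sigma)\le L$. If the matroid is almost entropic, Lemma 3 gives $\rho(\Sigma)\ge L$ in the limit.

Conversely, suppose that $\rho(\Sigma)=L$. Take a uniform word $U_E$ of a code with $\log|\mathcal C|/\log s\ge L-\varepsilon$. A basis of $A$ determines $U_A$, and $L-\operatorname{rank}A$ further coordinates determine the whole word. Hence
$$\operatorname{rank}A-\varepsilon\le\frac{H(U_A)}{\log s}\le\operatorname{rank}A\qquad(A\subseteq E),$$
and the matroid is almost entropic. By Theorem 2, it is thus almost entropic exactly when $C=C_0$.

For the second assertion, consider an index coding problem given by a directed graph $G$ on $n$ vertices. Receiver $e$ wants message $e$ and knows the messages in its neighborhood $A_e$. Let $\beta$ be the zero-error broadcast rate, and let $\beta_{\rm lin}$ be the best binary vector linear rate. Chen [12, Theorem 9] proved that it is undecidable whether $\beta<b$ for a given $G$ and integer $b$, even under the promise that $\beta_{\rm lin}=b$.

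Let $\Sigma$ consist of the rules $A_e\to e$. We use the known duality $\rho(\Sigma)=n-\beta$ and $\rho_{\rm lin}(\Sigma)=n-\beta_{\rm lin}$ (see [15]). To recall its proof, every fiber of a broadcast map is a $\Sigma$-code. Conversely, $O(nk\,2^{nk}/|\mathcal C|)$ random translates of a $\Sigma$-code $\mathcal C$ cover $(\mathbb F_2^k)^n$, and the sender names a translate containing the messages. In the linear case one uses kernels and cosets.

Theorem 2 with $L=n$ now gives
$$C=C_0-\frac{m\beta}{2n},\qquad C_{\rm lin}=C_0-\frac{m\beta_{\rm lin}}{2n}.$$
Under the promise, $C>C_{\rm lin}$ if and only if $\beta<b$. ∎

*Remark 2.* With four relay layers, it is enough that a single first-layer relay does not hear $M$. Insert a new first layer of three relays with $(n_i,m_i)=(K,0)$, $(0,m)$ and $(m,m)$. Let the first feed all clean relays with gain $K$. Let the second feed the relays that send the $U_e$, and the third feed the mixed relay, with gain $m$. The old and new networks simulate each other, also with linear maps, so $C$, $C_{\rm lin}$ and $C_0$ are unchanged.

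For $m=1$, changing the one disturbing gain $0$ to $1$ turns each of these networks into one whose capacity is given by Theorem 1. We leave open whether $C=C_{\rm lin}$ for equal gains $m\ge2$ when some $\mathcal P_l$ has three or more members.

## References

[1] S. M. H. Tabatabaei Yazdi and M. R. Aref, "The capacity of a class of linear deterministic networks," arXiv:1001.2164, 2010.

[2] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[3] S. Mohajer, S. N. Diggavi, C. Fragouli, and D. N. C. Tse, "Approximate capacity of a class of Gaussian interference-relay networks," *IEEE Trans. Inf. Theory*, vol. 57, no. 5, 2011.

[4] R. Dougherty, C. Freiling, and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, no. 8, 2005.

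[5] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," in *Proc. FOCS*, 2011.

[6] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, 2008.

[7] W. Huang, T. Ho, M. Langberg, and J. Kliewer, "Single-source/sink network error correction is as hard as multiple-unicast," arXiv:1410.1905, 2014.

[8] W. Huang, M. Langberg, and J. Kliewer, "Connecting multiple-unicast and network error correction: Reduction and unachievability," arXiv:1504.04930, 2015.

[9] A. Beemer, A. B. Kılıç, and A. Ravagnani, "Network decoding," arXiv:2205.14655, 2022.

[10] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[11] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302, 2025.

[12] R. Chen, "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918, 2026.

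[13] S. Riis, "Information flows, graphs and their guessing numbers," *Electron. J. Combin.*, vol. 14, 2007.

[14] M. Gadouleau, "Closure solvability for network coding and secret sharing," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[15] A. Mazumdar, "Storage capacity of repairable networks," *IEEE Trans. Inf. Theory*, vol. 61, no. 11, 2015.
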